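# Identification and Optimal Rates for Regressions on Within-Group Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranks are often computed within many reference groups, from a sample of each. We study what $G$ independent groups of $m$ i.i.d. observations reveal about the copula of two population ranks. For a transition probability at fixed interior cutoffs, the minimax error is of order
$$(mG)^{-1/2}+\big(m\min\{m,\log(eG)\}\big)^{-(s+1)/2}$$
for all $m\ge2$ and $G\ge1$. Here $s>0$ is the Hölder smoothness of the copula densities, and $s=0$ means no restriction. The upper bound lets every group have its own copula. The lower bound holds even if the groups share one copula and differ only in location. For a common copula with $s>0$, our estimator is asymptotically normal when $m\to\infty$ and $G=o(m^s\log^{s+1}m)$, and no estimator is uniformly root-$mG$ consistent beyond that order. For fixed $m$, the mean of a bounded function of the ranks is identified over all common copulas with bounded density if and only if the function is an additive term plus a polynomial of degree less than $m$.

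## 1 Introduction

A rank is a position in a reference group, and empirical work often uses many such groups. Children are ranked within birth cohorts (Chetty et al., 2014) and students within school cohorts (Murphy and Weinhardt, 2020). With survey data, only a sample of each group is seen (Elsner and Isphording, 2017). The estimated ranks are then pooled and summarized by a slope, a transition matrix, or a nonparametric regression.

Chetverikov and Wilhelm (2023) showed that estimation error in ranks changes the asymptotic variance of OLS, and they derived valid standard errors. In their theory all observations are ranked in one distribution, including in their model with subpopulations. When each group has its own distribution, the error in a rank depends on the group's sample size $m$ and does not shrink with the number of groups $G$. The question is then what can be estimated at all, and how well. We study it for independent groups of equal size with i.i.d. sampling within each.

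First, we find the minimax rate for a transition probability at fixed interior cutoffs, for every $m\ge2$ and $G\ge1$. It is governed by
$$K_*:=\sqrt{m\min\{m,\log(eG)\}}. \tag{1}$$
With no restriction on the distributions, the best possible error is of order $1/K_*$. Additional groups thus help only logarithmically, and the error never falls below order $1/m$. With copula densities of Hölder order $s$, the rate is $(mG)^{-1/2}+K_*^{-(s+1)}$.

One might expect to do much better when all groups share a copula, because its features could be used to align the groups with one another. Our main finding is that this does not improve the rate. Nor does it help to use the raw data in place of the ranks, or to know the marginal distributions up to one location parameter per group.

Second, for a common copula with $s>0$, our estimator has the same normal limit as the empirical copula of a single sample of size $mG$, provided $m\to\infty$ and $G=o(m^s\log^{s+1}m)$. This growth rate cannot be improved in the minimax sense.

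Third, for fixed $m$ we characterize the bounded moments that are identified over all common copulas with bounded density. The rank-rank slope is identified exactly when $m\ge3$. Transition probabilities and the probability of upward rank mobility are not identified for any $m$.

Finally, we obtain the minimax rate for a nonparametric rank-rank regression when $s>0$ and $G\ge m^{2s}$. We also obtain the exact minimax constant for the mean of a bounded outcome in the bottom half of the group, when $G\to\infty$ and $\log G=o(m)$.

The problem is one of incidental parameters (Neyman and Scott, 1948; Hahn and Newey, 2004), with entire marginal distributions in the role of fixed effects. It differs from conditional rank-rank regression (Chernozhukov et al., 2024; Wang, Feng and Wang, 2026; Escanciano and Gazzei, 2026), where conditional distributions are estimated by pooling across covariate values. Unrestricted group marginals cannot be pooled in that way.

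The closest rate results are those of Tian, Kong and Valiant (2017) and Vinayak et al. (2019), where $1/K_*$ is the rate for learning the distribution of many binomial parameters. There the object of interest is the heterogeneity across groups. In our lower bound it is the same in every group, which calls for a different argument.

That argument places the group locations on a lattice and hides the lattice by Poisson summation. This property of band-limited densities is familiar from quantization theory (Widrow, 1956). Oscillating alternatives are standard in deconvolution (Fan, 1991), and Rivkin, Valiant and Valiant (2025) use a rapid oscillation under a slow envelope in a related trace reconstruction problem. Our upper bounds use unbiased estimation of an approximating polynomial, a method developed by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

## 2 Motivation

### 2.1 Within-Group Ranks

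For concreteness, let $X$ be a parent's income and $Y$ the child's. We maintain the following assumption.

**Assumption 1.** *The groups $g=1,\dots,G$ are independent. In group $g$ we observe $m\ge2$ i.i.d. draws $(X_{gi},Y_{gi})$ from a distribution $P_g$.*

Let $F_{X,g}$ be the cdf of $X$ in group $g$, and let $F^-_{X,g}$ be its left limit. Ties are broken at random, so the population rank is
$$U_{gi}:=\xi_{gi}F_{X,g}(X_{gi})+(1-\xi_{gi})F^-_{X,g}(X_{gi}),$$
where the $\xi_{gi}$ are independent $U[0,1]$ variables drawn by the researcher. Define $V_{gi}$ from $Y_{gi}$ in the same way, with fresh draws. Both ranks are uniform, and their joint distribution $C_g$ is a copula. If the marginals are continuous, $C_g$ is the usual copula of $P_g$.

The population ranks are unobserved. Their order within a group is observed: for example, the $U_{gi}$ are almost surely ordered as the pairs $(X_{gi},\xi_{gi})$ are lexicographically.

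### 2.2 Bias of the Pooled OLS Estimator

Suppose the marginals are continuous and the copula is common, with Spearman correlation $\rho$ and Kendall correlation $\rho_K$. The pooled OLS slope of one sample rank on the other is the average of the groups' Spearman statistics. By Hoeffding (1948), its expectation is
$$\rho+\frac{3(\rho_K-\rho)}{m+1}.$$
Its standard deviation is $O((mG)^{-1/2})$. Unless $\rho_K=\rho$, the bias therefore dominates when $G/m\to\infty$, and a correct standard error does not yield a valid interval.

### 2.3 Polynomial Specifications

For polynomials the bias can be removed. If $a+b\le m-1$, let $T_g[x^ay^b]$ be the average of
$$\prod_{l=1}^a 1\{U_{gj_l}<U_{gi}\}\prod_{l=1}^b1\{V_{gk_l}<V_{gi}\}$$
over all tuples of distinct indices $(i,j_1,\dots,j_a,k_1,\dots,k_b)$, and extend $T_g$ linearly. Conditioning on observation $i$ gives
$$E\,T_g[p]=\int p\,dC_g\quad\text{for every polynomial $p$ of total degree at most } m-1. \tag{2}$$

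The statistic takes polynomial time to compute. Suppose $n_{11}$ peers lie below $i$ in both ranks, $n_{10}$ only in the first, and $n_{01}$ only in the second. Then the number of contributing tuples that begin with $i$ is $a!\,b!$ times the coefficient of $x^ay^b$ in $(1+x+y)^{n_{11}}(1+x)^{n_{10}}(1+y)^{n_{01}}$.

**Remark 1** (covariates and other tie rules). The same device corrects the linear regression of Chetverikov and Wilhelm (2023), with covariates $W$ and their tie parameter $\omega$. Put $I(x,x'):=\omega1\{x\le x'\}+(1-\omega)1\{x<x'\}$ and, within a group, $Z_{ij}:=(I(X_j,X_i),W_i')'$. Let $A_g$ and $b_g$ be the averages of $Z_{ij}Z_{ik}'$ and $Z_{ij}I(Y_k,Y_i)$ over distinct $i,j,k$. These are unbiased for the moments that define the projection coefficient $\gamma$ in population ranks.

Suppose the $P_g$ are themselves i.i.d., $m\ge3$ is fixed, $E\|W\|^4<\infty$, and $A:=EA_g$ is nonsingular. The central limit theorem across groups then shows that $\hat\gamma:=(\sum_g A_g)^{-1}\sum_g b_g$ satisfies $\sqrt G(\hat\gamma-\gamma)\to_D N(0,A^{-1}\mathrm{Var}(b_g-A_g\gamma)A^{-1})$. $\square$

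Transition matrices and nonparametric regressions are not polynomial moments, so (2) does not cover them.

## 3 A General Theory

### 3.1 The Optimal Rate

Fix $u,v\in(0,1)$ and consider
$$\theta:=\frac1G\sum_{g=1}^G C_g(u,v).$$
For example, with $u=v=0.2$, the ratio $\theta/u$ is the probability of remaining in the bottom quintile. Every entry of a quantile transition matrix is an affine combination of at most four such parameters.

Let $\mathcal C_0$ be the set of all copulas. For $s>0$ and a fixed $L>1$, let $\mathcal C_s$ consist of the copulas whose density satisfies two conditions. Its partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$. Those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

We compare a large model with a small one. The small one uses the probability density
$$w(x):=\frac{2(x-\sin x)}{\pi x^3}=\frac1{2\pi}\int_{-1}^1(1-|\lambda|)^2e^{i\lambda x}\,d\lambda. \tag{3}$$

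- $\mathcal M_s$ contains all $(P_1,\dots,P_G)$ such that $C_g\in\mathcal C_s$ for every $g$. In particular, $\mathcal M_0$ imposes no restriction.
- $\mathcal M_s^{\rm loc}\subset\mathcal M_s$ also requires that all groups share one copula, with density between $1/2$ and $3/2$. In addition, $Y$ is uniform on $[0,1]$, and $X$ has density $w(\cdot-t_g)$ in group $g$ for some unknown $t_g$.

To define the estimator, call a real function $S$ a *smooth step* if $S(-\infty)=1$, $S(\infty)=0$, and the Fourier transform of $S'$ is infinitely differentiable with compact support in $(-1,1)$. Fix a smooth step for which this transform is constant near zero. Choose $0<\kappa\le1/(25\sqrt{s+1})$, and set
$$K:=\kappa K_*,\qquad D:=\lceil5K\rceil.$$
Let $q_u$ be the Taylor polynomial of degree $D$ of $x\mapsto S(K(x-u))$ at $x=u$. The estimator is
$$\hat\theta:=\frac1G\sum_{g=1}^G\hat\theta_g,\qquad \hat\theta_g:=T_g[q_u(x)q_v(y)]. \tag{4}$$
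If $K\ge1$, then $m\ge25$ and $2D\le m-1$, so (4) is well defined. If $K<1$, set $\hat\theta:=uv$.

For a model $\mathcal M$, let $R(\mathcal M):=\inf_{\tilde\theta}\sup_{\mathcal M}(E(\tilde\theta-\theta)^2)^{1/2}$. The infimum is over all estimators based on the raw data.

**Theorem 1.** *Suppose Assumption 1 holds and $s\ge0$. For all $m\ge2$ and $G\ge1$,*
$$R(\mathcal M_s^{\rm loc})\asymp R(\mathcal M_s)\asymp\sup_{\mathcal M_s}\big(E(\hat\theta-\theta)^2\big)^{1/2}\asymp\frac1{\sqrt{mG}}+\frac1{K_*^{s+1}}.$$
*The implied constants depend only on $u,v,s,L,\kappa$ and $S$.*

The proof is in Appendix A. To see the idea behind the lower bound, let the dependence of $Y$ on $X$ oscillate with frequency $\lambda$, and place all locations $t_g$ on a lattice with spacing $2\pi/\lambda$. The groups then share a copula, whose phase is set by the offset of the lattice. Changing the offset moves $\theta$ by order $\lambda^{-(s+1)}$.

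The offset enters the distribution of a group's data only through the Fourier coefficients of its likelihood at nonzero multiples of $\lambda$. These are exponentially small in $\lambda^2/m$. Because $w$ is band-limited, they vanish once $\lambda$ exceeds a multiple of $m$. These two facts produce the two branches in (1).

**Remark 2** (tuning). The estimator needs only an upper bound on $s$, since one value of $\kappa$ gives the optimal rate for all smaller $s$ and all $L$. The numerical constants are chosen to simplify the proof and have not been optimized. $\square$

### 3.2 Asymptotic Normality and Variance Estimation

**Theorem 2.** *Suppose Assumption 1 holds and all groups share a fixed copula $C\in\mathcal C_s$ with $s>0$. The marginals may vary with $g$, $m$ and $G$. If $m\to\infty$ and $G=o(m^s(\log m)^{s+1})$, then*
$$\sqrt{mG}(\hat\theta-\theta)\to_D N(0,\sigma^2),$$
*where, for $(U,V)\sim C$,*
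$$\sigma^2:=\mathrm{Var}\big(1\{U\le u,V\le v\}-\partial_1C(u,v)1\{U\le u\}-\partial_2C(u,v)1\{V\le v\}\big).$$
*If also $G\to\infty$, then $\hat\sigma^2:=\frac m{G-1}\sum_g(\hat\theta_g-\hat\theta)^2\to_P\sigma^2$.*

*Conversely, if $G/(m^s(\log m)^{s+1})\to\infty$, then $\sqrt{mG}\,R(\mathcal M_s^{\rm loc})\to\infty$.*

The variance $\sigma^2$ is that of the empirical copula in a single sample (see Segers, 2012). Below the threshold, dividing the data into groups with unrelated marginals thus has no first-order cost. If $\sigma>0$ and $G\to\infty$, the interval $\hat\theta\pm1.96\,\hat\sigma/\sqrt{mG}$ has asymptotic coverage 95%.

### 3.3 Identification With a Fixed Group Size

Now suppose that the $P_g$ are drawn independently from some law and that $G$ is unlimited. The researcher then learns the distribution $E[P_g^{\otimes m}]$ of one group's data.

Call copulas $C$ and $C'$ *$m$-equivalent* if there are random distributions $P$ and $P'$ with continuous marginals such that $P$ always has copula $C$, $P'$ always has copula $C'$, and $E[P^{\otimes m}]=E[P'^{\otimes m}]$. Say that $\int\phi\,dC$ is *identified* if it takes the same value at any two $m$-equivalent copulas with bounded densities.

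**Theorem 3.** *Let $m\ge2$.*

*(i) For a bounded measurable $\phi:[0,1]^2\to\mathbb R$, the moment $\int\phi\,dC$ is identified if and only if*
$$\phi(x,y)=\phi_1(x)+\phi_2(y)+p(x,y)\quad\text{almost everywhere},$$
*for bounded functions $\phi_1,\phi_2$ and a polynomial $p$ of total degree at most $m-1$.*

*(ii) For $s\ge0$ and $u,v\in(0,1)$, the supremum of $|C(u,v)-C'(u,v)|$ over $m$-equivalent $C,C'\in\mathcal C_s$ is of exact order $m^{-(s+1)}$.*

Taking $\phi=xy$ shows that the rank-rank slope requires three observations per group, even under a common copula. Taking $\phi=1\{x\le u,y\le v\}$ or $\phi=1\{y>x\}$ shows that no finite group size identifies a transition probability or the probability of upward mobility. These statements concern identification over the whole class. Particular copulas may still be identified.

**Remark 3** (permutation patterns). Hoppen et al. (2013) showed that a copula is determined by the distributions of its rank patterns of all sizes. Equivalent copulas have the same pattern distribution of size $m$, and the upper bound in (ii) uses only that distribution. Hence patterns of size $m$ determine $C(u,v)$ to within order $1/m$, and in the worst case no better. $\square$

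## 4 Other Regressions Involving Ranks

### 4.1 Nonparametric Rank-Rank Regressions

Fix $u\in(0,1)$. The expected rank of a child whose parent has rank $u$ is $G^{-1}\sum_g\int_0^1y\,c_g(u,y)\,dy$, where $c_g$ is the density of $C_g$.

**Theorem 4.** *Suppose Assumption 1 holds, $s>0$, and $G\ge m^{2s}$. The minimax root mean squared error for this parameter is of exact order $K_*^{-s}$, over both $\mathcal M_s$ and $\mathcal M_s^{\rm loc}$.*

### 4.2 Level-Rank Regressions

Let $Y\in[0,1]$ enter in levels, as an indicator of college attendance would. Its mean in the bottom half of the reference group is
$$\mu:=\frac1G\sum_{g=1}^G E[Y_{gi}\mid U_{gi}\le1/2].$$

**Theorem 5.** *Suppose Assumption 1 holds, $Y\in[0,1]$, $G\to\infty$, and $\log G=o(m)$. The minimax root mean squared error for $\mu$ over all $(P_1,\dots,P_G)$ is*
$$\frac{\pi+o(1)}{4\sqrt{m\log G}}.$$
*The same holds over the submodel in which $X$ is continuous and $(U,Y)$ has the same distribution in every group.*

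In this regime, the worst-case error can be halved by multiplying $m$ by four. Halving it through more groups requires raising $G$ to the fourth power.

## Appendix A: Proof of the Main Result

The proof uses Lemmas 1–3, which follow it. Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $m$, $G$, or the indices $j,k,a,b$, unless a subscript says so.

A function has *type* $B$ if it extends to an entire function of exponential type at most $B$. By the Paley–Wiener theorem, a continuous integrable function has type $B$ if and only if its Fourier transform vanishes outside $[-B,B]$. In that case the function and each of its derivatives are $O(e^{B|\operatorname{Im}z|})$.

By (3) and Cauchy's estimate, $w$ has type 1 and
$$w(x)\asymp(1+x^2)^{-1},\qquad |w(x+i\zeta)|+|w'(x+i\zeta)|\lesssim w(x)\quad(x\in\mathbb R,\ |\zeta|\le1). \tag{5}$$
We write $w_\delta(x):=\delta w(\delta x)$ and $1_u(x):=1\{x\le u\}$.

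**Proof of Theorem 1.** Since $\mathcal M_s^{\rm loc}\subset\mathcal M_s$, it suffices to bound the risk of $\hat\theta$ from above (Steps 1–2) and $R(\mathcal M_s^{\rm loc})$ from below (Steps 3–4). If $K<1$, then $K_*<1/\kappa$ and the upper bound is trivial. So let $K\ge1$ in Steps 1–2, and write $q:=q_u$ and $r:=q_v$.

*Step 1: bias.* By (2), the bias in group $g$ is
$$\int\big[(q-1_u)(x)\,r(y)+1_u(x)\,(r-1_v)(y)\big]\,dC_g.$$
The marginals of $C_g$ are uniform, so Lemma 1 bounds this by $O(1/K)$.

Now let $s>0$. All moments of $S'$ of positive order vanish, so integration by parts gives $\int(S(t)-1\{t\le0\})t^j\,dt=0$ for every $j\ge0$. By (14) and the rapid decay of $S'$,
$$\int_0^1(q-1_u)(x)(x-u)^j\,dx=O(K^{-(s+1)})\qquad(0\le j<s).$$
Expand $c_g(x,y)$ in $x$ around $u$, with remainder $O(|x-u|^s)$. The last display and (15) give $\int_0^1(q-1_u)(x)c_g(x,y)\,dx=O(K^{-(s+1)})$, uniformly in $y$. The second term of the bias is treated in the same way. Thus, for every $s\ge0$,
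$$|E\hat\theta-\theta|\lesssim K^{-(s+1)}. \tag{6}$$

*Step 2: variance.* Fix a group with copula $C$. Let $d\Delta=h\,dC$, where $|h|\le1$ and $\int h\,dC=0$, and put $\Delta_1(x):=\Delta([0,x]\times[0,1])$ and $\Delta_2(y):=\Delta([0,1]\times[0,y])$. If the pairs $(U_i,V_i)$ were drawn from $C+\Delta$, then by (2) the mean of $\hat\theta_g$ would be
$$\int q(x+\Delta_1(x))\,r(y+\Delta_2(y))\,d(C+\Delta)=\sum_{a,b\ge0}\int\frac{q^{(a)}(x)r^{(b)}(y)}{a!\,b!}\Delta_1(x)^a\Delta_2(y)^b\,d(C+\Delta).$$
Hence Lemma 2 applies with
$$f_k=\sum_{a+b=k}\frac{A_{ab}}{a!\,b!}+\sum_{a+b=k-1}\frac{B_{ab}}{a!\,b!},$$
where
$$A_{ab}:=\int q^{(a)}(x)r^{(b)}(y)1\{x\ge\bar U,\ y\ge\bar V\}\,dC,\qquad B_{ab}:=q^{(a)}(U_k)r^{(b)}(V_k)1\{U_k\ge\bar U,\ V_k\ge\bar V\}.$$
Here $\bar U:=\max_{i\le a}U_i$ and $\bar V:=\max_{a<i\le a+b}V_i$, and an empty maximum is zero.

Put $N:=2K$ and $\beta:=\min\{s,1/2\}$. By (15), $q$ is bounded, $|q^{(j)}(1)|\lesssim N^{j-1}$ for $j\ge0$, and for $j\ge1$,
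$$\|q^{(j)}\|_\infty\lesssim N^j,\qquad\|q^{(j)}\|_2\lesssim N^{j-1/2},\qquad\|q^{(j)}\|_1\lesssim N^{j-1},\qquad\int_0^1|q^{(j)}(x)||x-u|^\beta dx\lesssim N^{j-1-\beta}.$$
The same bounds hold for $r$, with $v$ in place of $u$. Since the marginals are uniform, for any copula the terms of $f_k$ satisfy
$$|A_{ab}|\lesssim N^{k-1},\qquad|B_{ab}|\lesssim N^{k-1}. \tag{7}$$
If $k\ge2$, we also have $\|B_{ab}\|_2\lesssim N^{k-3/2}$.

For $s>0$ the bound on $A_{ab}$ improves. If $a,b\ge1$, boundedness of the density $c$ gives $|A_{ab}|\lesssim N^{k-2}$. For $b=0$, let $H(x):=\int_0^1 r(y)c(x,y)\,dy$, which is bounded and $\beta$-Hölder, uniformly in $K$. Then for every $k\ge1$,
$$A_{k0}=\int_{\bar U}^1q^{(k)}(x)H(x)\,dx=-H(u)\,q^{(k-1)}(\bar U)+O(N^{k-1-\beta}). \tag{8}$$
The density of $\bar U$ is at most $k$, so $\|A_{k0}\|_2\lesssim\sqrt k\,N^{k-1-\beta}$ for $k\ge2$. The case $a=0$ is symmetric.

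Since $\sum_{a+b=k}1/(a!\,b!)=2^k/k!$, we conclude that for all $s\ge0$ and $k\ge2$,
$$\|f_k\|_2\lesssim\frac{k(4K)^{k-1}K^{-\beta}}{k!}\lesssim\frac{(5K)^{k-1}K^{-\beta}}{k!}.$$
We have $\binom mk^{-1}\le k!\,(e/m)^k$, $K\gtrsim\sqrt m$ and $K^2/m\le\kappa^2\log(eG)$. With $\eta:=1/(8s+8)\ge25e\kappa^2$, it follows that
$$\sum_{k\ge2}\binom mk^{-1}\|f_k\|_2^2\lesssim\frac{K^{-2\beta}}m\exp\Big(\frac{25eK^2}m\Big)\lesssim\frac{G^\eta}{m^{1+\beta}}. \tag{9}$$

By (7), $f_1$ is bounded. Lemma 2 and independence across groups therefore give
$$\mathrm{Var}(\hat\theta)\lesssim\frac{1+m^{-\beta}G^\eta}{mG}.$$
If $G\le m^{2s}$, then
$$m^{-\beta}G^\eta\le m^{-\beta+s/(4s+4)}\le m^{-\beta/2}. \tag{10}$$
If $G\ge m^{2s}$, then
$$\frac{G^\eta}{mG}\le\frac{G^{-3/8}}{m^{s+1}}\lesssim(m\log(eG))^{-(s+1)}\le K_*^{-2(s+1)}. \tag{11}$$
Together with (6), this proves the upper bound.

*Step 3: a family with periodic copula.* Let $F_w$ be the cdf of $w$, and let $x_u:=F_w^{-1}(u)$. Choose a real Schwartz function $\alpha$ of type 1 with $|\alpha|\le1$ and $\alpha(x_u)=1$. A translate of the characteristic function of a smooth even density supported in $[-1,1]$ has these properties.

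For $\lambda>2$ and $\varepsilon:=\varepsilon_0\lambda^{-s}$ with $0<\varepsilon_0\le1/2$, define
$$p_t(x,y):=w(x-t)\big[1+\varepsilon\,\alpha(x-t)\cos(\lambda x)(1-2y)\big],\qquad x\in\mathbb R,\ y\in[0,1].$$
The first marginal of $p_t$ is $w(\cdot-t)$. The second is uniform, because $w\alpha$ has type $2<\lambda$. The copula $C^t$ of $p_t$ has density
$$1+\varepsilon\,b_t(x)(1-2y),\qquad\text{where } b_t(F_w(x))=\alpha(x)\cos(\lambda(x+t)). \tag{12}$$
In particular, $C^t$ is periodic in $t$ with period $2\pi/\lambda$.

The derivatives of $b_t$ are obtained by repeatedly applying $w(x)^{-1}d/dx$ to $\alpha(x)\cos(\lambda(x+t))$. The function $1/w$ grows polynomially, the derivatives of $w$ are bounded, and $\alpha$ is Schwartz. Hence $\|b_t^{(j)}\|_\infty\lesssim_j\lambda^j$. For $j=\lceil s\rceil-1$ and $s>0$, this gives
$$|b_t^{(j)}(x)-b_t^{(j)}(x')|\lesssim\lambda^j\min\{1,\lambda|x-x'|\}\le\lambda^s|x-x'|^{s-j}.$$
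So $C^t\in\mathcal C_s$ if $\varepsilon_0$ is a small enough constant. Consequently, $(p_{t_1},\dots,p_{t_G})$ belongs to $\mathcal M_s^{\rm loc}$ whenever all the $t_g$ lie in one lattice $\tau+(2\pi/\lambda)\mathbb Z$.

Two integrations by parts give, uniformly in $t$,
$$C^t(u,v)=uv+\varepsilon\,v(1-v)\Big[\frac{w(x_u)\sin(\lambda(x_u+t))}\lambda+O(\lambda^{-2})\Big].$$
If $\lambda$ exceeds a sufficiently large constant, there are therefore $\tau,\tau'$ with
$$|C^\tau(u,v)-C^{\tau'}(u,v)|\gtrsim\lambda^{-(s+1)}. \tag{13}$$

*Step 4: the two lattices cannot be distinguished.* Let $\ell:=\min\{m,\log(eG)\}$ and $\lambda:=\lambda_0K_*$, where $\lambda_0\ge3$ is a large constant. We apply Lemma 3 with $\delta=1$.

Suppose first that $\ell=m$. The function $t\mapsto p_t(x,y)$ has type 2 and $\lambda>2m+1$. Lemma 3(a) then gives $\chi=0$.

Suppose next that $\ell<m$, and put $\zeta:=\sqrt{\ell/m}$. By (5),
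$$|p_{t+i\zeta}(x,y)-p_t(x,y)|\lesssim\zeta\,w(x-t)\le2\zeta\,p_t(x,y),$$
with a constant that does not depend on $\lambda$. Analytic continuation in $t$ gives $\int p_{t+i\zeta}=1$. Thus, for a constant $c_1$,
$$\int\frac{|p_{t+i\zeta}|^2}{p_t}=1+\int\frac{|p_{t+i\zeta}-p_t|^2}{p_t}\le1+c_1\zeta^2.$$
Since $G\le e^\ell$ and $\lambda\zeta=\lambda_0\ell$, Lemma 3(b) yields
$$G\chi\lesssim\frac{e^{(1+c_1)\ell}}{(e^{\lambda_0\ell}-1)^2}.$$
As $\ell\ge1$, we have $G\chi\le1/10$ once $\lambda_0$ is large enough.

In both cases, Lemma 3(c) and (13) give $R(\mathcal M_s^{\rm loc})\gtrsim K_*^{-(s+1)}$.

Finally, set all $t_g=0$ and compare the copula densities $1$ and $1+\varepsilon_0(mG)^{-1/2}(1-2x)(1-2y)$. The chi-square divergence between the two full samples is at most $e^{\varepsilon_0^2/9}-1$, and the values of $\theta$ differ by a constant times $(mG)^{-1/2}$. The testing inequality in the proof of Lemma 3(c) gives $R(\mathcal M_s^{\rm loc})\gtrsim(mG)^{-1/2}$. $\blacksquare$

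**Lemma 1.** *Let $S$ be any smooth step and $K\ge1$. Let $q$ be the Taylor polynomial of degree $D=\lceil5K\rceil$ of $S(K(x-u))$ at $u$. For $x\in[0,1]$ and $0\le j\le D$,*
$$|q^{(j)}(x)-K^jS^{(j)}(K(x-u))|\lesssim(2K)^je^{-K}. \tag{14}$$
*Moreover, for every integer $n\ge0$ and all $j\ge1$,*
$$|q(x)-1_u(x)|+(2K)^{-j}|q^{(j)}(x)|\lesssim_n(1+K|x-u|)^{-n}. \tag{15}$$

*Proof.* The Fourier transform of $S^{(j)}$ is $(i\lambda)^{j-1}$ times that of $S'$. Its support lies in a fixed compact subset of $(-1,1)$, so each of its derivatives is bounded uniformly in $j$. Hence $|S^{(j)}(t)|\lesssim_n(1+|t|)^{-n}$, uniformly in $j\ge1$.

By Taylor's theorem, the left side of (14) is $\lesssim K^jK^l/l!$, where $l:=D+1-j$. Also
$$K^l/l!\le2^{-l}e^{2K}\le2^je^{-K},$$
which proves (14). The bound (15) follows because $e^{-K}\lesssim_n(1+K)^{-n}$ and $q^{(j)}=0$ for $j>D$. $\blacksquare$

**Lemma 2.** *Let $T$ be a bounded symmetric function of i.i.d. variables $Z_1,\dots,Z_m\sim Q$. Let $f_k\in L^2(Q^{\otimes k})$. Suppose that, whenever $|h|\le1$ and $\int h\,dQ=0$, the mean of $T$ under sampling from $(1+h)\,dQ$ equals*
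$$ET+\sum_{k=1}^m\int f_k\,h^{\otimes k}\,dQ^{\otimes k}.$$
*Then $T=ET+m^{-1}\sum_i(f_1(Z_i)-Ef_1)+T'$, where $ET'=0$ and*
$$ET'^2\le\sum_{k\ge2}\binom mk^{-1}\|f_k\|_2^2.$$

*Proof.* Write the Hoeffding decomposition as
$$T=ET+\sum_{k\ge1}\binom mk^{-1}\sum_{|I|=k}\psi_k(Z_I),$$
where each $\psi_k$ is symmetric and has mean zero in every argument. The summands are orthogonal. Under $(1+h)\,dQ$, the mean of $T$ is $ET+\sum_k\int\psi_kh^{\otimes k}dQ^{\otimes k}$.

Rescaling $h$ and comparing degrees shows that $f_k-\psi_k$ is orthogonal to every $h^{\otimes k}$. By polarization, these tensors span a dense subspace of the symmetric kernels with mean zero in every argument. So $\psi_k$ is the orthogonal projection of $f_k$ onto that space. In particular, $\psi_1=f_1-Ef_1$ and $\|\psi_k\|_2\le\|f_k\|_2$. $\blacksquare$

**Lemma 3.** *Let $\{p_t\}_{t\in\mathbb R}$ be probability densities, $0<\delta\le1$ and $\lambda>1$. For $z=(z_1,\dots,z_m)$, define*
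$$f_z(t):=w_\delta(t)\prod_{i=1}^mp_t(z_i),\qquad M(z):=\int f_z(t)\,dt,\qquad M_\tau(z):=\frac{2\pi}\lambda\sum_{t\in\tau+(2\pi/\lambda)\mathbb Z}f_z(t),$$
*and let $\chi:=\sup_\tau\int(M_\tau-M)^2/M$. Then $M_\tau$ is a mixture of the densities $p_t^{\otimes m}$, and the following hold.*

*(a) If each $t\mapsto p_t(z_1)$ is bounded on $\mathbb R$ and has type $B$, and $\lambda>mB+\delta$, then $M_\tau=M$ for every $\tau$.*

*(b) Let $0<\zeta\le1$. Suppose each $t\mapsto p_t(z_1)$ is positive on $\mathbb R$ and extends to a bounded analytic function on $|\operatorname{Im}t|\le\zeta$. If $\int|p_{t+i\zeta}|^2/p_t\le J$ for all real $t$, then $\chi\lesssim J^m/(e^{\lambda\zeta}-1)^2$, with an absolute constant.*

*(c) Suppose group $g$ is sampled from $p_{t_g}$. Suppose a parameter equals $\vartheta$ when all $t_g$ lie in the lattice through $\tau$, and equals $\vartheta'$ when all lie in the lattice through $\tau'$. Over these configurations, the worst-case mean absolute error of any estimator is at least*
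$$\tfrac12|\vartheta-\vartheta'|\big(1-\sqrt{e^{G\chi}-1}\big).$$

*Proof.* Write $\hat f(\nu):=\int f(t)e^{-i\nu t}dt$. Suppose $f$ is continuous, $|f(t)|\lesssim(1+t^2)^{-1}$, and $\sum_k|\hat f(k\lambda)|<\infty$. Poisson summation then gives
$$\frac{2\pi}\lambda\sum_{t\in\tau+(2\pi/\lambda)\mathbb Z}f(t)=\sum_{k\in\mathbb Z}\hat f(k\lambda)e^{ik\lambda\tau}.$$
For $f=w_\delta$, only the term $k=0$ is nonzero, so the mixture weights sum to one. In (a), $f_z$ has type $mB+\delta<\lambda$. Again only $k=0$ remains, which proves (a).

In (b), shifting the contour of integration by $\pm i\zeta$ gives $|\hat f_z(k\lambda)|\le e^{-|k|\lambda\zeta}\int|f_z(t+i\zeta)|\,dt$. Summing over $k\ne0$ and applying the Cauchy–Schwarz inequality,
$$\frac{(M_\tau(z)-M(z))^2}{M(z)}\le\frac4{(e^{\lambda\zeta}-1)^2}\int\frac{|f_z(t+i\zeta)|^2}{f_z(t)}\,dt.$$
After integration over $z$, the last integral is at most $J^m\int|w_\delta(t+i\zeta)|^2/w_\delta(t)\,dt$. By (5), this is $\lesssim J^m$.

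For (c), draw the $t_g$ independently with the mixture weights. The data then have density $M_\tau^{\otimes G}$ or $M_{\tau'}^{\otimes G}$. Each is within total variation distance $\frac12\sqrt{(1+\chi)^G-1}$ of $M^{\otimes G}$. The two mean absolute errors sum to at least $|\vartheta-\vartheta'|\int\min\{M_\tau^{\otimes G},M_{\tau'}^{\otimes G}\}$, and the claim follows. $\blacksquare$

## Appendix B: Additional Proofs

### B.1 Proofs for Section 3

**Proof of Theorem 2.** With $\ell=\min\{m,\log(eG)\}$,
$$mG\,K_*^{-2(s+1)}=Gm^{-s}\ell^{-(s+1)}. \tag{16}$$
Under the growth condition this tends to zero. Indeed, either $G\le m^{s/2}$, or $\ell\gtrsim\log m$. By (6), the bias is $o((mG)^{-1/2})$.

Eventually $G\le m^{2s}$. By (9) and (10), the remainder $T'$ of Lemma 2 then has variance $o(1/m)$.

The first-order kernel is $f_1=q(U)r(V)+A_{10}+A_{01}$. Since $K\to\infty$, Lemma 1 gives $q\to1_u$ and $r\to1_v$, boundedly and in $L^2$. In (8) we therefore have $H(u)\to\partial_1C(u,v)$, so that $A_{10}\to-\partial_1C(u,v)1\{U\le u\}$ in $L^2$. The term $A_{01}$ is symmetric.

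Let $\psi$ be the centered version of the variable that defines $\sigma^2$. We have shown that
$$\sqrt m(\hat\theta_g-E\hat\theta_g)=\frac1{\sqrt m}\sum_{i=1}^m\psi(U_{gi},V_{gi})+r_g,$$
where the $r_g$ are i.i.d. across groups, with mean zero and variance $o(1)$. Summing over $g$ and applying the central limit theorem to the $mG$ i.i.d. variables $\psi(U_{gi},V_{gi})$ proves normality.

The first term on the right has variance $\sigma^2$ and a bounded fourth moment. Its sample variance across groups thus converges in probability to $\sigma^2$ when $G\to\infty$. Since $G^{-1}\sum_g r_g^2=o_P(1)$, it follows that $\hat\sigma^2\to_P\sigma^2$.

For the converse, by Theorem 1 it suffices to show that (16) diverges. If $G\le m^{2s}$, this follows from $\ell\lesssim\log m$. Otherwise (16) is at least $G^{1/2}(\log(eG))^{-(s+1)}$, and $G\to\infty$. $\blacksquare$

**Proof of Theorem 3.** For (ii), equation (2) shows that $m$-equivalent copulas assign the same integral to $q_uq_v$ with $K=m/25$. Step 1 of Appendix A then gives the upper bound for $m\ge25$, and the bound is trivial for smaller $m$. The lower bound follows from (13) and Lemma 3(a) with $\lambda=\lambda_0m$.

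Sufficiency in (i) follows from (2) and the uniformity of the marginals. We prove necessity in three steps. Fix integers $a,b\ge1$ with $a+b=m$.

*Step 1: separating one moment.* We construct $m$-equivalent copulas with bounded densities whose difference $\nu$ satisfies, for $a'+b'=m$,
$$\int x^{a'}y^{b'}d\nu\ne0\iff(a',b')=(a,b). \tag{17}$$

Let $\delta:=1/(2m+2)$, and let $F$ be the cdf of $(w+w_\delta)/2$. It has type 1. Hence $F^jw$ has type $j+1$, and $F^jw_\delta$ has type $j+\delta$.

By (3), $w$ is positive on the imaginary axis, $w(i\zeta)=e^{\zeta+o(\zeta)}$ as $\zeta\to\infty$, and $w_\delta(i\zeta)\ge w_\delta(0)$. Integrating along that axis gives $|F(i\zeta)|=e^{\zeta+o(\zeta)}$. So $F^aw$ does not have type $a+3/4$, and $F^bw_\delta$ does not have type $b-1/4$. Both functions are real. By the Paley–Wiener theorem, there are $\lambda_1>a+3/4$ and $\lambda_2>b-1/4$ such that
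$$\Gamma_{a'b'}:=\int F(x)^{a'}w(x)e^{i\lambda_1x}dx\int F(y)^{b'}w_\delta(y)e^{i\lambda_2y}dy$$
is nonzero at $(a',b')=(a,b)$. It vanishes if $a'<a$ or $b'<b$.

Put $\lambda:=\lambda_1+\lambda_2>m+1/2$ and
$$p_t(x,y):=\tfrac12w(x-t)w_\delta(y-t)\big[1+\cos(\lambda_1x+\lambda_2y)\big]+\tfrac12w_\delta(x-t)w(y-t).$$
Because $\lambda_1>1$ and $\lambda_2>\delta$, this is a density whose two marginal cdfs both equal $F(\cdot-t)$. Its copula $C^t$ has density at most 6 and is periodic in $t$ with period $2\pi/\lambda$. Moreover,
$$\int x^{a'}y^{b'}dC^t=\text{constant}+\tfrac12\operatorname{Re}\big(e^{i\lambda t}\Gamma_{a'b'}\big).$$

As a function of $t$, $p_t$ has type $1+\delta$, and $m(1+\delta)+\delta=m+1/2<\lambda$. By Lemma 3(a), all the $C^t$ are $m$-equivalent. For suitable $\tau$ and $\tau'$, the difference $\nu:=C^\tau-C^{\tau'}$ satisfies (17).

*Step 2: localization.* Take a square $[x_0,x_0+d]\times[y_0,y_0+d]\subset(0,1)^2$. Transform each observation independently, as follows.

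- With probability $d$, replace $(X,Y)$ by $(\arctan X,\arctan Y)$.
- Otherwise, replace it by independent uniform variables on $[-2-x_0,-2]\cup[2,3-x_0-d]$ and $[-2-y_0,-2]\cup[2,3-y_0-d]$.

The transformation does not depend on the underlying distribution, so it preserves $m$-equivalence. An observation of the first kind with old ranks $(U,V)$ has new ranks $(x_0+dU,y_0+dV)$. The ranks of the other observations have a fixed distribution. The new copulas have bounded densities. Identification therefore implies
$$\int\phi(x_0+dx',\,y_0+dy')\;\nu(\mathrm dx',\mathrm dy')=0 \tag{18}$$
for every such square, where $dx'$ and $dy'$ in the arguments of $\phi$ are products with the side length $d$.

*Step 3: conclusion.* By Fubini's theorem, (18) also holds for any mollification of $\phi$, on squares far enough from the boundary. Differentiate it $m$ times in $d$ at $d=0$. By (17), the derivative $\partial_x^a\partial_y^b$ of the mollified function vanishes. Hence $\partial_x^a\partial_y^b\phi=0$ on $(0,1)^2$ in the sense of distributions.

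This holds for all $a,b\ge1$ with $a+b=m$. So $\partial_x\partial_y\phi$ is a polynomial of degree at most $m-3$, and is zero if $m=2$. Subtracting from $\phi$ a suitable polynomial of degree at most $m-1$ leaves a bounded function with zero mixed derivative. Such a function equals $\phi_1(x)+\phi_2(y)$ almost everywhere. $\blacksquare$

### B.2 Proofs for Section 4

**Proof of Theorem 4.** For the upper bound we may again assume $K\ge1$. Use the estimator $G^{-1}\sum_gT_g[-q_u'(x)\,y]$. The kernel $-S'$ has integral one and vanishing higher moments. By (14) and a Taylor expansion of $c_g$ in $x$, the bias is $O(K^{-s})$.

The functions $q=-q_u'/(2K)$ and $r(y)=y$ satisfy the supremum and $L^1$ bounds that were used to derive (7). The calculation leading to (9), with $\beta=0$, therefore bounds the variance by a constant times $K^2G^\eta/(mG)$. By (11), this is $O(K_*^{-2s})$.

For the lower bound, the parameter under (12) equals $\frac12-\frac\varepsilon6\cos(\lambda(x_u+t))$. It varies by $\varepsilon/3\asymp\lambda^{-s}$ as $t$ varies. Step 4 of Appendix A applies to any two offsets, and gives the claim. $\blacksquare$

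**Proof of Theorem 5.** Fix $\epsilon\in(0,1)$. In each group, $E[Y\mid U\le1/2]=\frac12+E[(2Y-1)1\{U\le1/2\}]$.

*Upper bound.* We first find a smooth step $S$ with
$$\int|S(t)-1\{t\le0\}|\,dt\le\pi/2+\epsilon.$$
For every $B>0$, there is a real function of type $B$ at $L^1$ distance $\pi/B$ from the sign function (Vaaler, 1985). Hence there is a real function $S_1$ of type $B$ at distance $\pi/(2B)$ from $1\{t\le0\}$. Take $B<1$ close to one, and let $S_0$ be any smooth step. The difference $S_1-S_0$ is integrable and has type less than one, so its derivatives are bounded.

Let $\alpha$ be a real Schwartz function of type 1 with $\alpha(0)=1$. For small $\delta>0$, the function $S(t):=S_0(t)+(S_1-S_0)(t)\,\alpha(\delta t)$ is a smooth step. By dominated convergence, it has the required property when $\delta$ is small enough.

Set $K:=2\sqrt{(1-\epsilon)m\log G}$, which is $o(m)$. Let $q$ be the polynomial of Lemma 1 with $u=1/2$. As in Section 2.3, but with weight $2Y_{gi}-1$ on the tuples that begin with $i$, form an unbiased estimator of $\frac12+E[(2Y-1)q(U)]$ in each group. Let $\hat\mu$ be their average. By (14),
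$$|E\hat\mu-\mu|\le\frac{\pi/2+\epsilon+o(1)}K.$$

For the variance, expand as in Step 2 of Appendix A, with $Z_i=(U_i,Y_i)$. Since $\Delta$ has total mass zero, each indicator $1\{U_i\le x\}$ in the kernels may be replaced by $1\{U_i\le x\}-x$, whose $L^2$ norm is at most $1/2$. Minkowski's inequality and (14) give
$$\|f_k\|_2\le\frac{2^{-k}\|q^{(k)}\|_1}{k!}+\frac{2^{1-k}\|q^{(k-1)}\|_\infty}{(k-1)!}\lesssim\frac{(K/2)^{k-1}+K^ke^{-K}}{(k-1)!}.$$
Only $k\le D+1$ occur. For these, $\binom mk^{-1}\le k!/m_1^k$, where $m_1:=m-D\sim m$. By Lemma 2,
$$\mathrm{Var}(\hat\mu)\lesssim\frac{1+K^2/m}{mG}\Big[e^{K^2/(4m_1)}+K^2e^{-2K+K^2/m_1}\Big]=\frac{G^{-\epsilon+o(1)}}m.$$
This is $o(1/(m\log G))$. Letting $\epsilon\to0$ gives the upper bound, uniformly over all $(P_1,\dots,P_G)$.

*Lower bound.* Let $f$ be the density proportional to $e^{-\varphi(x)}$, where $\varphi(x):=\sqrt{x^2+\epsilon^2}$. Its median is zero, and $f(0)\to1/2$ as $\epsilon\to0$.

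On the strip $|\operatorname{Im}x|\le\epsilon/2$, the function $\varphi$ is analytic, with bounded first and second derivatives. On the real line, $|\varphi'|\le1$. Thus $f(x+i\zeta)/f(x)=1-i\zeta\varphi'(x)+O(\zeta^2)$, uniformly in $x$. Since $\int f(x+i\zeta)\,dx=1$,
$$\int\frac{|f(x+i\zeta)|^2}{f(x)}\,dx\le1+\zeta^2+O(\zeta^3).$$

Apply Lemma 3(b) to $p_t=f(\cdot-t)$, with $\delta=1$, $\lambda:=\sqrt{(1+\epsilon)m\log G}$ and $\zeta:=\lambda/m\to0$. It gives
$$\chi\lesssim\exp\big((1+o(1))m\zeta^2-2\lambda\zeta\big)=G^{-1-\epsilon+o(1)},$$
so $G\chi\to0$.

Let $X\sim p_t$ and $Y:=1\{\sin(\lambda X)>0\}$. As $Y$ is a known function of $X$, observing it adds no information. The distribution of $(U,Y)$ is periodic in $t$ with period $2\pi/\lambda$. It is therefore common to all groups whose locations lie in one lattice.

Let $\Lambda$ be the mean-zero periodic antiderivative of $\operatorname{sgn}(\sin x)$. Its range is $[-\pi/2,\pi/2]$. Two integrations by parts give
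$$\mu=\frac12+\int_{-\infty}^0f(x)\operatorname{sgn}\big(\sin(\lambda(x+t))\big)\,dx=\frac12+\frac{f(0)\Lambda(\lambda t)}\lambda+O(\lambda^{-2}).$$
By Lemma 3(c), the minimax error is at least $(1-o(1))\,\pi f(0)/(2\lambda)$. Letting $\epsilon\to0$ completes the proof. $\blacksquare$
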